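\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\ha}{\widehat\alpha_n}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}

\title{The exact tail range of weighted Stein--Laplace tests for the Pareto law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far into the tail a Stein--Laplace test can confirm a fitted Pareto model with known lower endpoint. Suppose that the fitted shape is at most $\alpha$, the level is below $1/2$, and $u_n$ increases to infinity. We ask whether acceptance guarantees, uniformly over all distributions, that the fitted tail probabilities have vanishing relative error on $[1,u_n]$. For the statistic $S_n$ of Bhati, Ebner and Khandelwal, this holds if and only if $u_n^{2\alpha+3}/n\to0$. It holds for some fixed weighting of $S_n$ if and only if $\sum_n u_n^{2\alpha+2}/n^2<\infty$. If the weight may depend on $n$ and on the fitted shape, the exact condition is $u_n^{2\alpha+2}/n\to0$, and an explicit weight with a $\chi^2_1$ null limit attains it. Unrestricted tests need only $u_n^{\alpha}/n\to0$. In particular, there are sequences of laws with bounded support that the sample maximum separates from a Pareto law, but against which no weighted test has asymptotic power above its level. A deterministic bound for the Danish fire-insurance losses shows the effect at a realistic sample size.
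\end{abstract}

\section{Introduction}

A Pareto model is usually fitted in order to estimate the probabilities of large values. It is therefore important to know which of these probabilities a goodness-of-fit test actually checks. Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) with distribution function $F$ on $[1,\infty)$. Write $P_a(x):=1-x^{-a}$, $x\ge1$, for the Pareto type-I law. The null hypothesis is
\[
H_0:F\in\{P_a:a>0\},
\]
and the shape is estimated by $\ha:=n/\sum_j\log X_j$, with $\ha:=1$ if the sum vanishes.

Recent tests of $H_0$ rest on characterizations; see \citet{BK} and \citet{NDB}. Building on the Stein identities of \citet{BE}, \citet[Theorem~1]{BEK} show that the functions
\[
B_a(x,t):=\Bigl(t+\frac{a+1}{x}\Bigr)e^{-tx}
\]
satisfy $\int B_a(x,t)\,\dd F(x)=ae^{-t}$ for all $t>0$ exactly when $F=P_a$. They reject for large values of
\[
S_n:=\int_0^\infty D_n(t)^2\,\dd t,\qquad
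D_n(t):=\ha e^{-t}-\frac1n\sum_{j=1}^nB_{\ha}(X_j,t).
\]
They prove consistency against every fixed alternative with a finite, positive logarithmic moment. Their conclusion raises two questions: which departures are weakly represented in $D_n$, and whether a weight can improve sensitivity without losing consistency.

Several limitations of omnibus tests are known. \citet{Janssen} shows that local power is nearly flat outside a finite-dimensional set of directions. \citet{MS} study the insensitivity of the Kolmogorov--Smirnov test to tail alternatives. Closest to our subject, \citet{GM} show that kernel Stein discrepancies can miss mass that escapes to infinity, in particular when the target has a bounded score. These results do not locate the point at which a Stein--Laplace test loses the tail, nor do they say how far a weight can move that point. We know of no earlier result that does so.

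In the present paper, we answer both questions for departures in the tail. We say that a test certifies the range $[1,u_n]$ if acceptance, together with $\ha\le\alpha$, guarantees a vanishing relative error of the fitted tail probabilities on that range. The guarantee must be uniform over all $F$; Section~\ref{sec:def} gives the definition. For nondecreasing $u_n\to\infty$ and levels below $1/2$, Theorem~\ref{thm:main} gives the following necessary and sufficient conditions.

\begin{center}
\begin{tabular}{ll}
\toprule
Test & Condition for certifying $[1,u_n]$\\
\midrule
$S_n$, with either calibration & $u_n^{2\alpha+3}/n\to0$\\
some fixed weight & $\sum_nu_n^{2\alpha+2}/n^2<\infty$\\
some weight depending on $n$ and $\ha$ & $u_n^{2\alpha+2}/n\to0$\\
some test of any form & $u_n^{\alpha}/n\to0$\\
\bottomrule
\end{tabular}
\end{center}

\noindent For $\alpha=1$, the sample extends to values of order $n$. The range of $S_n$ ends at $n^{1/5}$, and that of the best weight at $n^{1/4}$. These two points are exceeded by about $n^{4/5}$ and $n^{3/4}$ observations. The Kolmogorov--Smirnov test already certifies every range of smaller order than $n^{1/2}$.

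The main difficulty is to make the lower bound hold for all weights at once. A weight that changes with $n$ can concentrate where $D_n$ is far from Gaussian, so no limit theorem is available. We replace it by a finite-sample anti-concentration bound, using the decoupling argument of \citet{CTV}. The upper bounds adapt the one-sided polynomial approximation of \citet{Karamata}.

Section~\ref{sec:tests} defines the tests and bounds tail probabilities in terms of the discrepancy. Section~\ref{sec:asy} proves the lower bound, determines the four ranges and constructs an optimal weight. Section~\ref{sec:data} treats the Danish losses, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Weighted tests and the Pareto tail}\label{sec:tests}

\subsection{Weights and certified ranges}\label{sec:def}

Fix $\alpha>0$ and a level $0<\beta<1/2$. The letter $C$ denotes finite constants that do not depend on $n$. We write $\overline F:=1-F$, $\widehat F_n$ for the empirical distribution function, and $\PP_a$ for sampling from $P_a$.

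A \emph{weight} is a Borel measure $w$ on $[0,\infty)$ with
\[
0<|w|:=\int(1+t)^2e^{-2t}\,w(\dd t)<\infty .
\]
Put $\|f\|_w^2:=\int f^2\,\dd w$ and $S_{n,w}:=\|D_n\|_w^2$, so that Lebesgue measure gives $S_n$. A \emph{weighted test} is specified by weights $w_{n,a}$ and critical values $c_n(a)$, both measurable in $a$. It accepts $H_0$ when
\begin{equation}\label{eq:test}
nS_{n,w}\le c_n(\ha),\qquad w=w_{n,\ha}.
\end{equation}
The weight is \emph{fixed} if it depends neither on $n$ nor on $a$. The critical values are \emph{bounded} if $\limsup_n\sup_{a\le\alpha}c_n(a)<\infty$. A test \emph{has level $\beta$} if $\limsup_n\PP_a[\text{reject}]\le\beta$ for every $a>0$.

We measure the error of a fitted tail on $[1,u]$ by
\[
\rho_u(F,a):=\sup_{1\le x\le u}\bigl|x^a\overline F(x)-1\bigr| .
\]
A test \emph{certifies} $(u_n)$ if, for every $\varepsilon>0$,
\begin{equation}\label{eq:cert}
\mathcal R_n(\varepsilon):=\sup_F\PP_F\bigl[\text{accept},\ \ha\le\alpha,\ \rho_{u_n}(F,\ha)>\varepsilon\bigr]\longrightarrow0 .
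\end{equation}
The supremum runs over all distributions on $[1,\infty)$, without moment conditions. The bound $\ha\le\alpha$ is needed because a lighter tail produces fewer large observations.

Two elementary estimates will be used repeatedly. The function $x\mapsto B_a(x,t)$ decreases to zero. Integration by parts therefore gives, for distribution functions $H,H'$ on $[1,\infty)$,
\begin{equation}\label{eq:parts}
\Bigl|\int B_a(x,t)\,\dd(H-H')(x)\Bigr|\le(1+a)(1+t)e^{-t}\|H-H'\|_\infty .
\end{equation}
Next, let $C_a(t):=e^{-t}-\int x^{-1}e^{-tx}\,\dd P_a(x)\in[0,e^{-t}]$. The characterization yields
\begin{equation}\label{eq:dec}
D_n(t)=(\ha-a)C_a(t)+\int B_{\ha}(x,t)\,\dd(P_a-\widehat F_n)(x).
\end{equation}
With $\Xi_n:=\sqrt n\,|1-a/\ha|+\sqrt n\,\|\widehat F_n-P_a\|_\infty$, it follows that
\begin{equation}\label{eq:env}
\sqrt n\,|D_n(t)|\le\Xi_n(1+\ha)(1+t)e^{-t},\qquad t\ge0 .
\end{equation}
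Under $\PP_a$, the laws of $\Xi_n$ and $\ha/a$ do not depend on $a$. The sequence $\Xi_n$ is tight, by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality $\PP_F[\sqrt n\|\widehat F_n-F\|_\infty>z]\le2e^{-2z^2}$ \citep{Massart}.

\begin{rmk}\label{rmk:crit}
By \eqref{eq:env}, the choice $c_n(a)=C(1+a)^2|w|$ with a large $C$ gives level $\beta$ for any weight $w$. Both calibrations of $S_n$ in \citet{BEK}, taken with exact quantiles, have bounded critical values. For the bootstrap this follows from \eqref{eq:env}. For the covariance operator it follows from Markov's inequality, because the trace is at most $\int_0^\infty B_a(1,t)^2\,\dd t$.
\end{rmk}

\subsection{A Stein--Laplace inequality for tail probabilities}

Define the population discrepancy at shape $a$ by
\[
D_{F,a}(t):=ae^{-t}-\int B_a(x,t)\,\dd F(x)=\int B_a(x,t)\,\dd(P_a-F)(x).
\]
The first theorem shows that the tail on $[1,u]$ is controlled by the arguments $t\ge1/u$.

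\begin{thm}\label{thm:taub}
For every $\varepsilon>0$ there is a constant $C=C(\alpha,\varepsilon)$ such that, for all distributions $F$ on $[1,\infty)$, all $0<a\le\alpha$ and all $u\ge1$,
\[
\rho_u(F,a)\le\varepsilon+C\int_{1/u}^\infty t^{-a-2}|D_{F,a}(t)|\,\dd t .
\]
\end{thm}

\begin{proof}
We first invert the Stein operator. The bounded function $I(t):=\int y^{-1}e^{-ty}\,\dd(F-P_a)(y)$ satisfies $tI'(t)-(a+1)I(t)=D_{F,a}(t)$ for $t>0$. Hence
\begin{equation}\label{eq:inv}
I(t)=-t^{a+1}\int_t^\infty s^{-a-2}D_{F,a}(s)\,\dd s .
\end{equation}

We next approximate an indicator from both sides, with contact of high order at small arguments. Fix an integer $m\ge\alpha+2$ and put $f(z):=-\mathbf 1_{\{z\ge1/e\}}\log z$ on $(0,1)$. Let $r$ be the Taylor polynomial of degree $m-1$ of $-z^{-1}\log z$ at $z=1$. The function
\[
\psi(z):=\frac{f(z)/z-r(z)}{(1-z)^m}
\]
is bounded on $(0,1)$ and continuous except for one jump. Thus there are polynomials $\psi_-\le\psi\le\psi_+$ with $\int_0^1(\psi_+-\psi_-)\,\dd z\le\varepsilon/\alpha$. The polynomials
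\[
p_\pm(z):=z\{r(z)+(1-z)^m\psi_\pm(z)\}=\sum_{k\ge1}b_k^\pm z^k
\]
depend only on $\alpha$ and $\varepsilon$, and $p_-\le f\le p_+$.

For $1\le x\le u$, set $g_\pm(y):=(x/y)p_\pm(e^{-y/x})$. Then $g_-(y)\le\mathbf 1_{\{y\le x\}}\le g_+(y)$. Substituting $y=xs$ and using $(1-e^{-s})^m\le\min(s,1)^m\le s^{a+2}$, we obtain
\[
\int(g_+-g_-)\,\dd P_a
\le ax^{-a}\int_0^\infty e^{-s}(\psi_+-\psi_-)(e^{-s})\,\dd s\le\varepsilon x^{-a}.
\]
Moreover, $\int g_\pm\,\dd(F-P_a)=x\sum_kb_k^\pm I(k/x)$. Consequently,
\[
x^a|F(x)-P_a(x)|\le\varepsilon+\sum_k(|b_k^+|+|b_k^-|)\,x^{a+1}|I(k/x)| .
\]
By \eqref{eq:inv}, $x^{a+1}|I(k/x)|\le k^{\alpha+1}\int_{1/u}^\infty t^{-a-2}|D_{F,a}(t)|\,\dd t$. The sum over $k$ is finite, and the claim follows.
\end{proof}

For a weight with a positive density, also denoted by $w$, define
\[
\Omega(w,u):=\int_{1/u}^\infty\frac{t^{-4}+t^{-2\alpha-4}}{w(t)}\,\dd t .
\]

\begin{cor}\label{cor:suff}
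Let $w_n$ be deterministic weights with positive densities, $\sup_n|w_n|<\infty$ and $\Omega(w_n,u_n)/n\to0$. Then the test based on $S_{n,w_n}$ with bounded critical values certifies $(u_n)$.
\end{cor}

\begin{proof}
Suppose that the test accepts and $\ha\le\alpha$. For large $n$, \eqref{eq:parts} gives
\[
\|D_{F,\ha}\|_{w_n}\le\|D_n\|_{w_n}+C\|\widehat F_n-F\|_\infty\le C\bigl(n^{-1/2}+\|\widehat F_n-F\|_\infty\bigr).
\]
Since $t^{-2\ha-4}\le t^{-4}+t^{-2\alpha-4}$, Theorem~\ref{thm:taub} and the Cauchy--Schwarz inequality yield
\[
\rho_{u_n}(F,\ha)\le\frac\varepsilon2+C\sqrt{\Omega(w_n,u_n)/n}\;\bigl(1+\sqrt n\|\widehat F_n-F\|_\infty\bigr).
\]
The DKW inequality holds uniformly in $F$, which proves \eqref{eq:cert}.
\end{proof}

\section{Asymptotics}\label{sec:asy}

\subsection{Alternatives that change only the tail}

Call a law $G$ on $[1,\infty)$ \emph{matching} if it has a density and gives $\log x$, $\log^2x$ and $1/x$ the same expectations as $P_\alpha$. For $v\ge1$ and $0<\eta\le1$, draw $X$ from $P_\alpha$. If $X>v$, replace it with probability $\eta$ by $vV$, where $V\sim G$ is independent of $X$. The resulting law $F_{v,\eta}$ agrees with $P_\alpha$ on $[1,v]$, and
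\begin{equation}\label{eq:alt}
\overline F_{v,\eta}(x)=(1-\eta)x^{-\alpha}+\eta v^{-\alpha}\,\overline G(x/v),\qquad x\ge v .
\end{equation}
The three moment conditions leave the far tail of $G$ essentially free.

\begin{prop}\label{prop:match}
There is a matching law supported on a bounded interval $[1,K]$. For every $a>0$, there is also a matching law whose survival function equals $x^{-a}$ for all large $x$.
\end{prop}

\begin{proof}
Let $H$ be the zero measure or $P_a$. Put $\mathbf f(x):=(1,\log x,\log^2x,1/x)^\top$. The matrix $\boldsymbol\Gamma:=\int_1^2\mathbf f\mathbf f^\top\dd P_\alpha$ is invertible. For $K\ge2$, let $\boldsymbol\theta:=\boldsymbol\Gamma^{-1}\int_K^\infty\mathbf f\,\dd(P_\alpha-H)$ and
\[
\dd G:=\bigl(\mathbf 1_{[1,K]}+\mathbf 1_{[1,2]}\,\boldsymbol\theta^\top\mathbf f\bigr)\dd P_\alpha+\mathbf 1_{(K,\infty)}\,\dd H .
\]
Then $\int\mathbf f\,\dd G=\int\mathbf f\,\dd P_\alpha$. Since $\boldsymbol\theta\to\mathbf 0$ as $K\to\infty$, the measure $G$ is nonnegative for large $K$.
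\end{proof}

\subsection{Anti-concentration under the null hypothesis}

A small change in a statistic can alter the power of a test if the statistic concentrates near its critical value. The next proposition excludes this for every weight, on the scale
\[
m(w):=\int e^{-3t}\,w(\dd t).
\]

\begin{prop}\label{prop:anti}
There is a constant $C$, depending only on $\alpha$, such that for every weighted test, every $n$ and every $\delta>0$,
\[
\PP_\alpha\bigl[\,|nS_{n,w}-c_n(\ha)|\le\delta\,m(w)\bigr]\le C(\delta+1/n)^{1/8},\qquad w=w_{n,\ha}.
\]
\end{prop}

\begin{proof}
We condition so that $\ha$ is fixed and the statistic becomes a quadratic polynomial in independent fair bits.

Group the observations into $\lfloor n/2\rfloor$ disjoint pairs. The map $(x,y)\mapsto(x/2,2y)$ sends $R_0:=[2,3]\times[12,13]$ onto the disjoint rectangle $R_1:=[1,3/2]\times[24,26]$. It has Jacobian one and preserves $xy$, so it preserves the null density $\alpha^2(xy)^{-\alpha-1}$. Call a pair active if it lies in $R_0\cup R_1$. The number $N$ of active pairs is binomial, and $N\ge\max(2,n/C)$ outside an event of probability at most $C/n$.

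Condition on the set of active pairs, on all other observations, and on the representative $(x_i,y_i)\in R_0$ of each active pair. This determines $a:=\ha$, and hence $w$ and the critical value. The indicators $\xi_1,\ldots,\xi_N$ that the active pairs lie in $R_1$ are conditionally iid Bernoulli$(1/2)$. For a conditionally fixed function $A$,
\[
D_n=A-\frac1n\sum_{i=1}^N\xi_ig_i,
\]
where $g_i:=B_a(x_i/2,\cdot)+B_a(2y_i,\cdot)-B_a(x_i,\cdot)-B_a(y_i,\cdot)$. For all $t\ge0$,
\begin{align*}
B_a(x_i/2,t)-B_a(x_i,t)&\ge\frac{a+1}{x_i}e^{-tx_i/2}\ge\frac{a+1}{3}e^{-3t/2},\\
B_a(y_i,t)&\le\frac{a+1}{y_i}(1+ty_i)e^{-ty_i}\le\frac{2(a+1)}{y_i}e^{-ty_i/2}\le\frac{a+1}6e^{-3t/2}.
\end{align*}
Thus $g_i(t)\ge e^{-3t/2}/6$, and $\int g_ig_j\,\dd w\ge m(w)/36$. It follows that
\[
Q(\xi):=\frac{18n}{m(w)}\bigl(nS_{n,w}-c_n(a)\bigr)
\]
is a quadratic polynomial in which each product $\xi_i\xi_j$, $i<j$, has a coefficient $q_{ij}\ge1$. It remains to show that
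\begin{equation}\label{eq:LO}
\PP[\,|Q(\xi)|\le\ell\,]\le C(\ell/N)^{1/8},\qquad\ell\ge1,
\end{equation}
and to take $\ell=1+18\delta n$.

We follow the decoupling argument of \citet{CTV}. Split the indices into a first half $I$ and a second half $J$. Let $\xi'$ be an independent copy of $\xi$, and put $\zeta:=\xi-\xi'$. By two applications of the Cauchy--Schwarz inequality, the fourth power of the probability in \eqref{eq:LO} is at most the probability that $|Q|\le\ell$ at all four points $(\xi_I,\xi_J)$, $(\xi_I',\xi_J)$, $(\xi_I,\xi_J')$, $(\xi_I',\xi_J')$. Taking the alternating sum of these four values gives
\[
\PP[\,|Q|\le\ell\,]^4\le\PP\Bigl[\,\Bigl|\sum_{i\in I}L_i\zeta_i\Bigr|\le4\ell\Bigr],
\qquad L_i:=\sum_{j\in J}q_{ij}\zeta_j .
\]
The lemma of \citet{Erdos} implies that a linear form in fair bits, with at least $r$ coefficients of modulus at least $b$, lies in a given interval of length $s$ with probability at most $(1+s/b)r^{-1/2}$. Conditioning on $\xi'$ gives the same bound for linear forms in $\zeta$. Hence $\PP[|L_i|\le\sqrt\ell\,]\le C\sqrt{\ell/N}$ for each $i$. By Markov's inequality, at least half of the $|L_i|$ exceed $\sqrt\ell$, except with probability $C\sqrt{\ell/N}$. When they do, a second application of the lemma, given $\zeta_J$, bounds the probability of $|\sum_iL_i\zeta_i|\le4\ell$ by $C\sqrt{\ell/N}$. This proves \eqref{eq:LO}.
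\end{proof}

\subsection{A lower bound for all weights}

The share of a weight that lies at arguments of order $1/v$ is measured by
\[
\Lambda(w,v):=\frac1{m(w)}\int\min(tv,1)^2e^{-tv/2}\,w(\dd t).
\]
Every weight satisfies $\Lambda(w,v)\le1$ for $v\ge6$. For Lebesgue measure, $\Lambda(w,v)\le6/v$.

\begin{thm}\label{thm:lower}
Let $G$ be matching, and let $H_n:=F_{v_n,\eta_n}$, where $v_n\to\infty$ and $\eta_nnv_n^{-\alpha}\to\infty$. Suppose that the weights of a weighted test satisfy
\begin{equation}\label{eq:small}
\eta_n^2\,n\,v_n^{-2\alpha-2}\sup_{a>0}\Lambda(w_{n,a},v_n)\longrightarrow0 .
\end{equation}
Then, for every choice of critical values,
\[
\PP_{H_n}[\text{accept}]-\PP_\alpha[\text{accept}]\longrightarrow0 .
\]
The same statement holds along any subsequence of sample sizes.
\end{thm}

\begin{proof}
We couple the two samples so that they have the same fitted shape, and then compare the statistics. We drop the index $n$ from $v$ and $\eta$.

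Let $X_1,\ldots,X_n$ be iid from $P_\alpha$, and mark each observation above $v$ independently with probability $\eta$. Let $M$ be the set of marked indices and $k:=|M|$. Then $k/(\eta nv^{-\alpha})\to1$ and $k\to\infty$ in probability. Given $M$ and the unmarked observations, the variables $X_j/v$, $j\in M$, are iid from $P_\alpha$.

By the theorem of \citet{Prokhorov}, standardized sums of iid variables with a density and finite variance converge to the normal law in total variation. The logarithm has the same mean and variance under $G$ as under $P_\alpha$. The laws of the two sums of $k$ logarithms are therefore at total variation distance $o(1)$ as $k\to\infty$. Couple these sums maximally, and draw the summands from their conditional laws given the sums. This produces variables $V_j$, $j\in M$, which are iid from $G$ given $M$ and the unmarked observations, such that
\[
E_n:=\Bigl\{\sum_{j\in M}\log V_j=\sum_{j\in M}\log(X_j/v)\Bigr\}
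\]
has probability tending to one. Put $X_j':=vV_j$ for $j\in M$ and $X_j':=X_j$ otherwise. The primed sample is iid from $H_n$. On $E_n$, both samples have the same $\ha$, the same weight $w$ and the same critical value. From now on we work on $E_n\cap\{\ha\le2\alpha\}$.

Let $d_n:=D_n'-D_n$ and $\phi_a(\tau):=\int B_a(y,\tau)\,\dd(P_\alpha-G)(y)$. We have the scaling relation $B_a(vy,t)=v^{-1}B_a(y,tv)$. Applying \eqref{eq:parts} and the DKW inequality to each of the two marked subsamples gives
\begin{equation}\label{eq:dn}
d_n(t)=\frac k{nv}\Bigl\{\phi_{\ha}(tv)+O_{\PP}(k^{-1/2})\,e^{-tv/2}\Bigr\},
\end{equation}
uniformly in $t\ge0$. The matching of $1/x$ gives $\phi_a(0)=0$. Also $\partial_\tau B_a(y,\tau)=-(\tau y+a)e^{-\tau y}$ is bounded by $1+a$ in modulus. Together with \eqref{eq:parts}, this shows that
\[
|\phi_a(\tau)|\le C\min(\tau,1)e^{-\tau/2},\qquad a\le2\alpha .
\]
Since $k\le n$, we conclude that
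\[
nd_n(t)^2\le O_{\PP}(1)\bigl\{\eta^2nv^{-2\alpha-2}\min(tv,1)^2+v^{-2}\bigr\}e^{-tv}.
\]
For $v\ge6$, we have $e^{3t-tv}\le e^{-tv/2}\le e^{-3t}$. Hence
\[
J_n:=\int nd_n(t)^2e^{3t}\,w(\dd t)\le O_{\PP}(1)\bigl\{\eta^2nv^{-2\alpha-2}\Lambda(w,v)+v^{-2}\bigr\}m(w).
\]
By \eqref{eq:env}, $\sup_t\sqrt n|D_n(t)|=O_{\PP}(1)$. The Cauchy--Schwarz inequality and \eqref{eq:small} now give
\begin{equation}\label{eq:close}
n|S_{n,w}'-S_{n,w}|\le O_{\PP}(1)\sqrt{J_n\,m(w)}+J_n=o_{\PP}(1)\,m(w).
\end{equation}
None of the $O_{\PP}(1)$ factors depends on the weight.

Fix $\delta>0$. Outside an event of vanishing probability, the two decisions can differ only if $|nS_{n,w}-c_n(\ha)|\le\delta m(w)$. By Proposition~\ref{prop:anti}, the upper limit of this probability is at most $C\delta^{1/8}$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\begin{rmk}
Take $\eta_n=1$, let $G$ be supported on $[1,K]$, and suppose that
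\begin{equation}\label{eq:gap}
nv_n^{-2\alpha-2}\to0,\qquad nv_n^{-\alpha}\to\infty .
\end{equation}
Then \eqref{eq:small} holds for all weights, so no weighted test of level $\beta$ has asymptotic power above $\beta$. Yet the sample maximum is at most $Kv_n$ under $H_n$, and it exceeds $Kv_n$ with probability tending to one under $P_\alpha$. Tests for truncation based on the largest observation, such as that of \citet{AMP}, exploit this kind of separation. By Proposition~\ref{prop:match}, the weighted tests equally miss alternatives with any prescribed tail index. The convergence in Theorem~\ref{thm:lower} is uniform in the critical values, so it also covers critical values obtained by simulation.
\end{rmk}

Maximizing over tuning parameters does not remove the obstruction, up to an arbitrarily small change of the critical value. Multiples of point masses make weighted supremum statistics a special case.

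\begin{cor}\label{cor:max}
Let $\mathcal W_n$ be countable deterministic families of weights, and put $M_n:=\sup_{w\in\mathcal W_n}nS_{n,w}$. Suppose that $\limsup_n\PP_\alpha[M_n>1]\le\beta$. If $G$ is matching, $H_n=F_{v_n,1}$ and \eqref{eq:gap} holds, then $\limsup_n\PP_{H_n}[M_n>1+\delta]\le\beta$ for every $\delta>0$.
\end{cor}

\begin{proof}
Proposition~\ref{prop:anti} gives $\PP_\alpha[M_n\le1]\le C\{1/m(w)+1/n\}^{1/8}$ for each $w\in\mathcal W_n$. Thus $\sup_{w\in\mathcal W_n}m(w)$ is bounded for large $n$. Since $\Lambda\le1$, the estimate \eqref{eq:close} is uniform in $w$, and $M_n'\le M_n+o_{\PP}(1)$.
\end{proof}

For the unweighted statistic, the coupling also gives the limit at the boundary. By \citet[Theorem~4]{BEK}, $nS_n$ converges under $P_\alpha$ to $Q_\alpha:=\int_0^\infty Z(t)^2\,\dd t$, where $Z$ is a centered Gaussian process.

\begin{cor}\label{cor:limit}
Let $G$ be matching, $S(G):=\int_0^\infty D_{G,\alpha}(t)^2\,\dd t$, and $nv_n^{-2\alpha-3}\to\lambda\in(0,\infty)$. Under $F_{v_n,1}$,
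\[
nS_n\xrightarrow{\mathcal D}Q_\alpha+\lambda S(G).
\]
\end{cor}

\begin{proof}
The derivation of \eqref{eq:dn} did not use \eqref{eq:small}. We have $\phi_\alpha=D_{G,\alpha}$ and $|\phi_a(\tau)-\phi_\alpha(\tau)|\le|a-\alpha|e^{-\tau}$. Hence $\sqrt n\,d_n=\sqrt\lambda\,h_n+o_{\PP}(1)$ in $L^2(\dd t)$, where $h_n(t):=v_n^{1/2}\phi_\alpha(tv_n)$. Here $\int h_n^2\,\dd t=S(G)$ and $\int|h_n|\,\dd t\to0$. By \eqref{eq:env}, the cross term $\int\sqrt nD_nh_n\,\dd t$ tends to zero in probability.
\end{proof}

\subsection{The exact ranges}

We now combine the upper and lower bounds.

\begin{thm}\label{thm:main}
Let $\alpha>0$ and $0<\beta<1/2$, and let $u_n\ge1$ be nondecreasing with $u_n\to\infty$.
\begin{itemize}
\item[(a)] A test of level $\beta$ based on $S_n$, with bounded critical values, certifies $(u_n)$ if and only if $u_n^{2\alpha+3}/n\to0$.
\item[(b)] Some test of level $\beta$ with a fixed weight certifies $(u_n)$ if and only if $\sum_nu_n^{2\alpha+2}/n^2<\infty$.
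\item[(c)] Some weighted test of level $\beta$ certifies $(u_n)$ if and only if $u_n^{2\alpha+2}/n\to0$.
\item[(d)] Some test of level $\beta$, of any form, certifies $(u_n)$ if and only if $u_n^{\alpha}/n\to0$.
\end{itemize}
\end{thm}

\begin{proof}
Put $\gamma:=2\alpha+2$ and $N_j:=\min\{n:u_n\ge2^j\}$ for $j\ge0$. Up to constant factors, $u_n^\gamma$ equals $\sum_{j:N_j\le n}2^{j\gamma}$. Interchanging the sums shows that the condition in (b) is equivalent to
\begin{equation}\label{eq:dyadic}
\sum_j2^{j\gamma}/N_j<\infty .
\end{equation}

\emph{Sufficiency in (a)--(c).} We apply Corollary~\ref{cor:suff}, using the critical values of Remark~\ref{rmk:crit} in (b) and (c). Lebesgue measure has $\Omega(w,u)\le2u^{2\alpha+3}$, which gives (a). For (c), consider the probability density
\begin{equation}\label{eq:opt}
w^{(u)}(t):=\frac u{(1+ut)^2},\qquad t\ge0 .
\end{equation}
It satisfies $1/w^{(u)}(t)\le4ut^2$ for $t\ge1/u$. Hence $\Omega(w^{(u)},u)\le8u^\gamma$, and we take $w_n=w^{(u_n)}$.

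Under \eqref{eq:dyadic}, there are summable numbers $\pi_j>0$ with $\pi_jN_j2^{-j\gamma}\to\infty$. Let $w:=\sum_j\pi_jw^{(2^{j+1})}$, which is a finite measure. If $2^j\le u_n<2^{j+1}$, then $N_j\le n$ and
\[
\Omega(w,u_n)\le8\cdot2^{(j+1)\gamma}/\pi_j=o(N_j).
\]
This gives (b).

\emph{Sufficiency in (d).} Put $p_n:=u_n^{-\alpha}/4$ and $\varepsilon_n:=(np_n)^{-1/4}\to0$. Reject when $\ha\le\alpha$ and $\rho_{u_n}(\widehat F_n,\ha)>\varepsilon_n$. By the quantile transformation, we may write $1-\widehat F_n(x)=\mathbb U_n(\overline F(x))$, where $\mathbb U_n(p)$ is the fraction of $n$ uniform variables below $p$. The process $\mathbb U_n(p)/p$ is a reverse martingale \citep{SW}, so Doob's inequality gives
\[
\Delta_n:=\sup_{p_n\le p\le1}|\mathbb U_n(p)/p-1|=O_{\PP}\bigl((np_n)^{-1/2}\bigr).
\]
Under $P_a$ with $a\le\alpha$, it follows that
\[
\rho_{u_n}(\widehat F_n,\ha)=O_{\PP}\bigl((np_n)^{-1/2}+n^{-1/2}\log n\bigr)=o_{\PP}(\varepsilon_n).
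\]
Under $P_a$ with $a>\alpha$, the probability of $\ha\le\alpha$ tends to zero. Thus the test has level $\beta$.

Now let $F$ be arbitrary. If the test accepts and $\ha\le\alpha$, then $1-\widehat F_n(u_n)\ge2p_n$ for large $n$. When $\Delta_n<1$, this forces $\overline F(u_n)>p_n$. The ratio $(1-\widehat F_n)/\overline F$ is then within $\Delta_n$ of one on $[1,u_n]$. The law of $\Delta_n$ does not depend on $F$, and \eqref{eq:cert} follows.

\emph{Necessity.} Let $G$ be a matching law on $[1,K]$, and suppose that the test certifies $(u_n)$. If $Kv\le u_n$ and $\ha\le\alpha$, then \eqref{eq:alt} at $x=Kv$ gives $\rho_{u_n}(F_{v,\eta},\ha)\ge\eta$. Therefore
\begin{equation}\label{eq:Rlower}
\mathcal R_n(\eta/2)\ge\PP_{F_{v,\eta}}[\text{accept},\ \ha\le\alpha].
\end{equation}
Under $P_\alpha$, the event on the right has probability at least $1/2-\beta-o(1)$, because $\PP_\alpha[\ha\le\alpha]\to1/2$. For a weighted test, this event is again of the form \eqref{eq:test}: set $c_n(a):=-1$ for $a>\alpha$. By a diagonal argument and the monotonicity of $\mathcal R_n$, there are $\eta_n\to0$ with $\eta_n\ge1/\log n$ for large $n$ and $\mathcal R_n(\eta_n/2)\to0$.

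Let $\kappa$ be $2\alpha+3$ in (a), $2\alpha+2$ in (c), and $\alpha$ in (d). Suppose that $u_n^\kappa\ge cn$ along a subsequence, for some $c>0$, and take $v_n:=(cn)^{1/\kappa}/K$. In (a) and (c), we have $\eta_nnv_n^{-\alpha}\to\infty$, and the expression in \eqref{eq:small} is $O(\eta_n^2)$. So Theorem~\ref{thm:lower} applies. In (d), the total variation distance between the laws of the two samples is at most $n\eta_nv_n^{-\alpha}=O(\eta_n)$. In each case, \eqref{eq:Rlower} gives $\mathcal R_n(\eta_n/2)\ge1/2-\beta-o(1)$ along the subsequence. This is a contradiction.

For (b), let $w$ be the fixed weight and put $v_j:=2^j/K$. Part (c) shows that $N_jv_j^{-\gamma}\to\infty$, and so $N_jv_j^{-\alpha}\to\infty$. If $N_jv_j^{-\gamma}\Lambda(w,v_j)$ tended to zero along a subsequence, then Theorem~\ref{thm:lower} and \eqref{eq:Rlower}, with $n=N_j$ and $\eta=1$, would contradict $\mathcal R_n(1/2)\to0$. Hence
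\[
2^{j\gamma}/N_j\le C\Lambda(w,v_j)\quad\text{for all large }j .
\]
For every $t\ge0$,
\[
\sum_{j:v_j\ge12}\min(tv_j,1)^2e^{-tv_j/2}\le e^{-3t}\sum_j\min(tv_j,1)^2e^{-tv_j/4}\le Ce^{-3t},
\]
because the $v_j$ form a geometric sequence. Integrating with respect to $w$ shows that $\sum_j\Lambda(w,v_j)<\infty$. This proves \eqref{eq:dyadic}.
\end{proof}

\begin{rmk}
By (b), a fixed weight can certify a range of order $(n/\log^2n)^{1/(2\alpha+2)}$, but none can certify one of order $(n/\log n)^{1/(2\alpha+2)}$. For comparison, acceptance by the Kolmogorov--Smirnov test implies $\|F-P_{\ha}\|_\infty=O_{\PP}(n^{-1/2})$, uniformly in $F$. That test therefore certifies $(u_n)$ whenever $u_n^{2\alpha}/n\to0$, which goes beyond every weighted Stein--Laplace test.
\end{rmk}

\subsection{Calibration of the optimal weight}

The weight \eqref{eq:opt} retains consistency and needs neither resampling nor eigenvalues. Let $\chi^2_{1;1-\beta}$ be the $(1-\beta)$-quantile of the $\chi_1^2$ law.

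\begin{cor}\label{cor:chi}
Let $u_n\to\infty$ and $u_n^{2\alpha+2}/n\to0$, and define
\[
W_n:=\frac{(\ha+1)^2(\ha+2)}{\ha}\;n\int_0^\infty D_n(t)^2\frac{u_n}{(1+u_nt)^2}\,\dd t .
\]
Then $W_n\xrightarrow{\mathcal D}\chi_1^2$ under every Pareto law. The test that rejects for $W_n>\chi^2_{1;1-\beta}$ certifies $(u_n)$. It is consistent against every fixed non-Pareto law with $0<\EE_F[\log X_1]<\infty$.
\end{cor}

\begin{proof}
Under $P_a$, differentiate \eqref{eq:dec} for $t>0$. We have $|C_a'|\le1$, and $x\mapsto(tx+\ha)e^{-tx}$ has total variation at most $1+\ha$. Thus $\sqrt nD_n$ is Lipschitz with constant $(1+\ha)\Xi_n$, and it is bounded by \eqref{eq:env}. Since $w^{(u_n)}$ converges weakly to the point mass at zero, $nS_{n,w^{(u_n)}}=nD_n(0)^2+o_{\PP}(1)$.

Now $D_n(0)=\ha-(\ha+1)n^{-1}\sum_jX_j^{-1}$. Under $P_a$, the variances of $\log X_1$ and $X_1^{-1}$ are $a^{-2}$ and $a/\{(a+1)^2(a+2)\}$, and their covariance is $-(a+1)^{-2}$. The delta method shows that $\sqrt nD_n(0)$ is asymptotically centered normal with variance
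\[
\frac a{a+2}-\frac{a^2}{(a+1)^2}=\frac a{(a+1)^2(a+2)} .
\]
This proves the null limit. The critical values are bounded, so Corollary~\ref{cor:suff} gives certification.

Under the stated alternatives, the proof of \citet[Theorem~5]{BEK} shows that $D_n$ converges almost surely in $L^2(\dd t)$ to $D_{F,a}\not\equiv0$, where $a=1/\EE_F[\log X_1]$. This function is analytic on $(0,\infty)$, so $\int_0^1D_{F,a}^2\,\dd t>0$. Finally, $w^{(u_n)}\ge1/(4u_n)$ on $[0,1]$ and $n/u_n\to\infty$. Hence $W_n\to\infty$ almost surely.
\end{proof}

\section{Data analysis: the largest Danish losses}\label{sec:data}

The mechanism behind Theorem~\ref{thm:lower} has a deterministic form. Suppose that $k$ observations are at least $v$, and replace them by any values that are at least $v$ and have the same product. The estimate $a=\ha$ does not change. Since $0\le B_a(x,t)\le B_a(v,t)$ for $x\ge v$, the new statistic satisfies
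\begin{equation}\label{eq:det}
\Bigl|\sqrt{nS_n'}-\sqrt{nS_n}\Bigr|\le\frac{k}{\sqrt{nv^3}}\Bigl\{\frac14+\frac{(a+1)(a+2)}2\Bigr\}^{1/2}.
\end{equation}

We apply this to the summaries reported by \citet[Table~1]{BEK}. Above the threshold of $1.5$ million Danish kroner (DKK), there are $n=1386$ losses, with $a=1.406$ and $nS_n=0.00198$. Of these, $k=109$ exceed $10$ million DKK, which corresponds to $v=20/3$. The right-hand side of \eqref{eq:det} is less than $0.356$. Every admissible replacement therefore has $nS_n'<0.17$.

The covariance-operator critical value can be bounded without simulation. By Theorem~2 of \citet{BEK}, the normal variable $\int_0^\infty Z\,\dd t$ has variance $16a/\{(a+4)(a+2)^2\}>0.598^2$. By their Theorem~4, the variance of $\int_4^\infty Z\,\dd t$ is at most
\[
\int\Bigl(\int_4^\infty B_a(x,t)\,\dd t\Bigr)^2\dd P_a(x)\le(a+6)^2\,\frac{ae^{-8}}8<0.058^2 .
\]
Thus $\int_0^4Z\,\dd t$ has standard deviation at least $0.54$. Since $Q_a\ge(\int_0^4Z\,\dd t)^2/4$, the $5\%$ critical value exceeds $3.84\cdot0.54^2/4>0.27$.

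Consequently, the test accepts after every such replacement of the $109$ largest losses. Their fitted shape above $10$ million DKK is $1.614$, which determines their product. They could all be set to their geometric mean of about $18.6$ million DKK. Alternatively, $108$ of them could be set to $10$ million and the last to more than $10^{30}$ million DKK.

\section{Conclusion}\label{sec:concl}

Consistency against fixed alternatives says little about the part of the tail that a test checks. A change of the tail beyond $v$ that preserves the logarithmic mean enters the Stein--Laplace discrepancy with size of order at most $v^{-\alpha-1}$, at arguments of order $1/v$. The null fluctuation at those arguments remains of order $n^{-1/2}$. Lebesgue measure loses a further factor $v$ in sample size because it gives these arguments little mass. A weight can recover this factor and no more. When the fitted model is used beyond $n^{1/(2\alpha+2)}$, a weighted Stein--Laplace test should be supplemented by a direct check of the exceedance frequencies, such as the one in the proof of Theorem~\ref{thm:main}(d).

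The results assume a known lower endpoint, and the four ranges are worst-case statements. A particular departure that changes the logarithmic mean also shifts $\ha$ and may be detected earlier. Weights that depend on the sample through more than $\ha$ are covered only to the extent of Corollary~\ref{cor:max}. The statistics of \citet{BK} use a different discrepancy and are not of the form \eqref{eq:test}; their exact range remains open.

\end{document}
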